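# On the dimension of 0-1 polytopes that map onto budgeted uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for Adjustable Robust Optimization (ARO) can linearize their separation problem when the uncertainty set is an affine image of a 0-1 polytope, using one binary variable per dimension of that polytope. For the budgeted set in $[0,1]^n$ with a fractional budget $\Gamma>1$, the known mapping has dimension $2n$. We ask for the smallest possible dimension. If $\Gamma$ has denominator $q$, we prove that it equals
$$\Big(2-\min\Big\{1,\frac{\log(n/\Gamma)}{2\log q}\Big\}+o(1)\Big)\,n$$
whenever $n/\Gamma\to\infty$ or $q\to\infty$. The same formula holds for the two-sided budgeted set when $n/\Gamma\to\infty$. For the one-sided set, $2n$ is exactly optimal if $\Gamma$ is irrational or $\lfloor\Gamma\rfloor\ge n/2$. The upper bound rests on a representation of sparse integer vectors as subset sums of only slightly more vectors than the dimension. Finally, we give perturbed boxes for which listing all $2^n$ vertices is nearly optimal.

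*Key words and phrases.* Adjustable Robust Optimization, Budgeted Uncertainty, 0-1 Polytopes, Subset Sums, Expanders.

## 1. Introduction

An ARO problem has the form
$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \inf_{y\in Y(x,\xi)} g_0(x,y),\tag{P}$$
where $\Xi\subset\mathbb R^n$ is the uncertainty set. Lefebvre, Malaguti, and Monaci (2024) solve convex problems of this form by repeated separation. Their Assumption 4 requires $\Xi$ to be an affine image of a 0-1 polytope $\Omega\subset\mathbb R^{n_\Omega}$, and their Theorem 7 then gives a convex mixed-integer separation model with $n_\Omega$ binary variables.

They point out that the assumption can always be met, with $n_\Omega$ equal to the number of vertices for a general polytope, to $n$ for an integer budget, and to $2n$ for a fractional budget. The content of the assumption thus lies in the value of $n_\Omega$. In this paper we study its minimum.

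**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a unit vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\operatorname{vert}(\Xi)$ for the vertex set of $\Xi$. Logarithms are in base 2.

### 1.1. Definitions and assumptions

For a finite set $V\subset\mathbb R^n$, let $\beta(V)$ be the least $m$ such that $V\subseteq\rho(\{0,1\}^m)$ for some affine map $\rho(\omega)=\rho^0+R\omega$. We call the columns of $R$ *generators*. Passing to a subset or to an affine image does not increase $\beta$. For a polytope $\Xi$, put $\beta(\Xi)=\beta(\operatorname{vert}(\Xi))$.

**Lemma 1.** *The number $\beta(\Xi)$ is the least $m$ such that $\Xi$ is an affine image of a 0-1 polytope in $\mathbb R^m$.*

*Proof.* If $\Xi=\rho(\Omega)$, each vertex of $\Xi$ is the image of a vertex of $\Omega$. Conversely, if $\operatorname{vert}(\Xi)\subseteq\rho(\{0,1\}^m)$, then $\rho$ maps $\operatorname{conv}\{\omega\in\{0,1\}^m:\rho(\omega)\in\Xi\}$ onto $\Xi$. □

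We assume throughout that $1\le\Gamma<n$. The one-sided and two-sided budgeted sets (Bertsimas and Sim 2004) are
$$\Xi^+=\{\xi\in[0,1]^n:\|\xi\|_1\le\Gamma\},\qquad \Xi^\pm=\{\xi\in[-1,1]^n:\|\xi\|_1\le\Gamma\}.$$
Let $k=\lfloor\Gamma\rfloor$ and $f=\Gamma-k$. The vertices of $\Xi^+$ are the vectors $\mathbf 1_S$ with $|S|\le k$, together with
$$\mathbf 1_S+f\mathbf e_j,\qquad |S|=k,\ j\notin S.\tag{1}$$
The vertices of $\Xi^\pm$ are the vectors (1) with arbitrary signs on their entries. The generators $\mathbf e_i$ and $f\mathbf e_i$ show that $n\le\beta(\Xi^+)\le2n$.

**Question 1.** *Does a fractional budget really double the dimension? What are $\beta(\Xi^+)$ and $\beta(\Xi^\pm)$?*

The answer depends on the denominator $q$ of $\Gamma$ in lowest terms, through
$$\theta=\min\Big\{1,\frac{\log(n/\Gamma)}{2\log q}\Big\}.$$
For integer $\Gamma$ we have $q=1$ and set $\theta=1$. For irrational $\Gamma$ we set $q=\infty$ and $\theta=0$.

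### 1.2. Literature review

*1.2.1. Representations by binary vectors.* The closest work is that of Ayoub and Poss (2016), who use affine images of 0-1 polytopes in linear ARO and give the mapping of dimension $2n$. We know of no earlier smaller mapping, and of no earlier lower bound for $\Xi^+$ above $n$.

Representing a set of integers by subset sums of few numbers was studied by Moulton (2001), Develin (2001), and Collins et al. (2007). Slawski et al. (2013) study matrix factorizations with one binary factor, and $\beta(\Xi)$ is the least inner dimension of such a factorization of the vertex matrix, allowing an offset. Cevallos et al. (2018) bound the number of integer variables in mixed-integer extended formulations. That measure differs from $\beta$, since it does not count continuous variables.

*1.2.2. Techniques.* Our lower bounds start from congruences, as does the parity argument of Lubin et al. (2022). They also use the observation, associated with Odlyzko (1988), that an $r$-dimensional subspace contains at most $2^r$ binary vectors.

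The disjointness property in Lemma 3 is that of batch codes (Ishai et al. 2004), in the graph form of Dimakis et al. (2014). Its proof uses unique neighbours in expanders (Sipser and Spielman 1996) and a closure step familiar from integrality gap constructions (e.g., Benabbas et al. 2012).

Theorem 3 is a discrete relative of Kashin representations (Kashin 1977; Lyubarskii and Vershynin 2010). These express a vector of small Euclidean norm through $(1+\varepsilon)n$ fixed vectors with bounded real coefficients, and Guruswami et al. (2010) use expanders to build related subspaces. Here the coefficients must be exactly 0 or 1. Lastly, Lemma 4 uses a linear system attaining the exponent in Siegel's lemma, which is known to be sharp (Schmidt 1991).

### 1.3. Contributions

- We prove that $\beta(\Xi^+)=(2-\theta+o(1))n$ as $\max\{n/\Gamma,q\}\to\infty$, and that $\beta(\Xi^\pm)=(2-\theta+o(1))n$ as $n/\Gamma\to\infty$ (Theorem 4).
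- We deduce that, for fractional budgets, $\beta(\Xi^+)=(1+o(1))n$ if and only if $\Gamma=o(n)$ and $q\le(n/\Gamma)^{1/2+o(1)}$ (Corollary 2).
- We show that $\beta(\Xi^+)=2n$ for a fractional budget that is irrational or has $k\ge n/2$ (Theorem 1).
- For each integer $c\ge4$, we give a polytope with $2n$ inequalities, coefficients of $O(cn)$ bits and $2^n$ vertices, for which $\beta\ge(1-3/c)(2^n-1)$ (Theorem 5).

Section 2 proves the lower bounds and Section 3 gives the constructions. Section 4 combines them. Section 5 returns to the separation problem and treats general polytopes, and Section 6 concludes.

## 2. Theoretical development: lower bounds

Whenever $\operatorname{vert}(\Xi)\subseteq\rho(\{0,1\}^m)$, we fix a binary preimage $\omega(v)$ of each vertex $v$. Let $L$ be the additive group generated by the differences of vertices.

**Lemma 2.** *Let $\Xi\subset\mathbb R^n$ be a full-dimensional polytope with $\operatorname{vert}(\Xi)\subseteq\rho(\{0,1\}^m)$. Then $m\ge\operatorname{rank}L$. Moreover, for each integer $g\ge2$, the residues modulo $g$ of $\{w\in\mathbb Z^m:Rw\in gL\}$ form a group of order at most $g^{m-n}$.*

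*Proof.* The group $L'=R\mathbb Z^m$ contains $L$ and is free abelian of some rank $n'$, with $n\le\operatorname{rank}L\le n'\le m$. The matrix $R$ induces a surjection $(\mathbb Z/g\mathbb Z)^m\to L'/gL'$. Its kernel has order $g^{m-n'}$ and contains the residues in question. □

**Theorem 1.** *Let $\Gamma$ be non-integer. If $\Gamma$ is irrational, then $\beta(\Xi^+)=2n$. If it is rational, then*
$$\beta(\Xi^+)\ge n+\log\sum_{i=0}^k\binom ni\qquad\text{and}\qquad \beta(\Xi^+)\ge2n-\frac{n\log(2n/k)}{\log q}.\tag{2}$$
*In particular, $\beta(\Xi^+)=2n$ if $k\ge n/2$ or $q>(2n/k)^n$.*

*Proof.* Let $m=\beta(\Xi^+)$. Here $L=\mathbb Z^n+f\mathbb Z^n$. For irrational $f$, this group has rank $2n$. For rational $f$, it equals $q^{-1}\mathbb Z^n$, and we continue with this case.

Let $g$ be a prime dividing $q$, so that $\mathbb Z^n\subseteq gL$. By Lemma 2, the vectors $\omega(\mathbf 1_S)$ with $|S|\le k$ lie, modulo $g$, in an affine subspace of $\mathbb F_g^m$ of dimension $r\le m-n$. This subspace projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary vectors. This is the first bound.

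Now consider all sums of $q-1$ of the vectors $\omega(\mathbf 1_S)$, with repetitions allowed. Their entries lie in $\{0,\dots,q-1\}$, so distinct sums have distinct residues modulo $q$. By Lemma 2 there are at most $q^{m-n}$ of them, and each determines the corresponding sum of vertices.

Put $c=\lfloor(q-1)k/n\rfloor$. Every $z\in\{0,\dots,c\}^n$ is such a sum of vertices: list each index $i$ consecutively $z_i$ times, and deal the list cyclically into $q-1$ sets. Hence
$$q^{m-n}\ge(c+1)^n\ge\Big(\frac{qk}{2n}\Big)^n,$$
which is the second bound. Under either of the final conditions, (2) gives $m>2n-1$. □

The second bound in (2) loses a factor of two in the logarithm. We recover it by adding about $q^2$ random vertices, so that the sum of their preimages fluctuates by about $q$ in each coordinate.

**Theorem 2.** *Let $\Gamma\le n/3$ and $\Xi\in\{\Xi^+,\Xi^\pm\}$. Then*
$$\beta(\Xi)\ge(2-\theta)n-2\Gamma-\frac{18n}{\log(n/\Gamma)}.$$

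*Proof.* Let $m=\beta(\Xi)$ and $Q=n/\Gamma$. We may assume $m\le2n$. If $q^2<4Q$, then $\theta\ge1-2/\log Q$, and the claim follows from $m\ge n$. So assume $q^2\ge4Q$.

Let $Z_0=\{z\in\mathbb Z^n:\sum_i z_i=0\}$. Since $1\le k\le n-2$, the differences of the vertices (1) include all vectors $\mathbf e_i-\mathbf e_j$ and $f(\mathbf e_i-\mathbf e_j)$. Thus $L\supseteq Z_0+fZ_0$. If $f$ is irrational, Lemma 2 gives $m\ge2n-2$, which suffices. Otherwise $Z_0\subseteq qL$, and we set
$$b=\lfloor(n-1)/k\rfloor,\qquad a=\lfloor q^2/b\rfloor,\qquad h=ab.$$
Then $2\le b\le2Q$, $\ k(b-1)\ge n-2k$, $\ a\ge q^2/(4Q)\ge1$, and $h\le q^2$.

Fix $k$ disjoint groups of $b$ indices in $[n-1]$. Form a random vertex $\mathbf 1_S+f\mathbf e_n$ by choosing one index from each group, uniformly and independently. Let $v^1,\dots,v^h$ be independent copies of it, and let $W=\sum_{i=1}^h\omega(v^i)$.

*Each value of $W$ is unlikely.* The vector $W$ determines $\sum_iv^i$. It therefore determines $k$ independent multinomial vectors, each with $h$ trials and $b$ equally likely outcomes. By Stirling's bounds, the largest probability in this multinomial distribution is
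$$\frac{h!}{(a!)^b\,b^h}\le\frac{\mathrm e\sqrt{ab}}{(2\pi a)^{b/2}}\le a^{-(b-1)/2}.$$
So each value of $W$ has probability at most $a^{-(n-2k)/2}$.

*Few values carry half of the probability.* Each coordinate of $W$ has variance at most $h/4$, so $\mathbb E\|W-\mathbb EW\|_1\le mq/2$. By Markov's inequality, $W$ lies in the $\ell_1$-ball of radius $mq$ around $\mathbb EW$ with probability at least $1/2$.

The difference of two possible values of $W$ is mapped by $R$ into $Z_0\subseteq qL$. By Lemma 2, these values occupy at most $q^{m-n}$ residue classes modulo $q$. Two points of the ball in the same class differ by $qz$, with $z\in\mathbb Z^m$ and $\|z\|_1\le2m$. There are at most $2^m\binom{3m}m\le16^m$ such vectors $z$.

The two estimates give $1/2\le q^{m-n}\,16^m\,a^{-(n-2k)/2}$. Since $\frac12\log a\ge(1-\theta)\log q-1$, we obtain
$$(m-n)\log q+4m+1\ge(n-2k)\big((1-\theta)\log q-1\big).$$
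Using $m\le2n$, this yields $m\ge(2-\theta)n-2k-9n/\log q$. The result follows from $\log q\ge\frac12\log Q$. □

## 3. Constructions

We begin with an explicit case in which $2n$ is not optimal.

**Example 1** (Budget $3/2$). Let $\Gamma=3/2$ and $n=s^3$, and identify $[n]$ with the grid $[s]^3$. Take as generators $-\frac12\mathbf e_x$ for each point $x$ and $\frac12\mathbf 1_E$ for each of the $3s^2$ axis-parallel lines $E$.

Two distinct points $i,j$ lie in two distinct parallel coordinate planes. Let $E_1,E_2$ be the two lines through $i$ in its plane, and let $E_3$ be a line through $j$ in the other plane. Then
$$\mathbf e_i+\tfrac12\mathbf e_j=\tfrac12\big(\mathbf 1_{E_1}+\mathbf 1_{E_2}+\mathbf 1_{E_3}\big)-\tfrac12\big(\mathbf 1_{E_1\setminus\{i\}}+\mathbf 1_{E_2\setminus\{i\}}+\mathbf 1_{E_3\setminus\{j\}}\big).$$
The last three sets are disjoint, so no generator is used twice. Omitting the two terms with $E_3$ gives $\mathbf e_i$, and the empty sum gives $0$. Hence $\beta(\Xi^+)\le n+3n^{2/3}$. For $n=1000$, the dimension drops from 2000 to 1300.

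### 3.1. Disjoint petals

For larger budgets, we replace the three directions of the grid by random partitions. Blocks of different partitions are always regarded as distinct.

**Lemma 3.** *Let $a,s,K,N$ be positive integers, let $t=a+12$, and assume $2000K(ts)^3\le N$. There are $t$ partitions of $[N]$, each into $\lceil N/s\rceil$ blocks of size at most $s$, with the following property. For every $Y\subseteq[N]$ with $|Y|\le K$, one can assign to each $x\in Y$ exactly $a$ blocks $E\ni x$, so that no block is assigned twice and the resulting* petals *$E\setminus\{x\}$ are pairwise disjoint.*

*Proof.* Let $\mathcal B(Z)$ be the set of blocks meeting $Z\subseteq[N]$. We first find partitions with
$$|\mathcal B(Z)|\ge(t-\tfrac32)|Z|\qquad\text{whenever }|Z|\le5K.\tag{3}$$

Cut each of $t$ independent uniform orderings of $[N]$ into consecutive blocks of size $s$, the last possibly smaller. Fix $Z$ of size $z$ with $1\le z\le5K$, and reveal the $tz$ positions of its elements one at a time. Call a position a *repeat* if its block already contains a revealed element. Then $|\mathcal B(Z)|$ is $tz$ minus the number of repeats.

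When $j<z$ positions of the current ordering are known, the conditional probability of a repeat is at most $j(s-1)/(N-j)\le zs/N$. With $g=\lceil3z/2\rceil$, the set $Z$ therefore violates (3) with probability at most
$$\binom{tz}{g}\Big(\frac{zs}N\Big)^g\le\Big(\frac{2tsz}N\Big)^{3z/2}.$$
Summing over all $Z$ bounds the failure probability by
$$\sum_{z=1}^{5K}\Big(8\sqrt{(ts)^3z/N}\Big)^z\le\sum_{z\ge1}(2/5)^z<1.$$
So we can fix partitions satisfying (3).

We construct the assignment by induction on $|Y|$, the empty case being trivial. Start from $Z=Y$. While some point outside $Z$ lies in two blocks of $\mathcal B(Z)$, add it to $Z$. After $j$ additions we have $|\mathcal B(Z)|\le t|Z|-2j$. At $j=3|Y|+1$ this would contradict (3), so the process stops with $|Z|\le4|Y|$.

For this final set, (3) gives
$$\sum_{E:\,|E\cap Z|\ge2}|E\cap Z|\le2\sum_{E\in\mathcal B(Z)}(|E\cap Z|-1)=2\big(t|Z|-|\mathcal B(Z)|\big)\le12|Y|.$$
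Hence some $x\in Y$ lies in at least $t-12=a$ blocks $E$ with $E\cap Z=\{x\}$. Assign $a$ of these to $x$. By the stopping rule, the petal of such a block meets no other block of $\mathcal B(Z)$.

Now apply the induction hypothesis to $Y\setminus\{x\}$. The blocks it uses belong to $\mathcal B(Z)$ and differ from those assigned to $x$, because they contain another point of $Z$. Thus all petals are disjoint. □

**Corollary 1.** *For rational $\Gamma$, we have $\beta(\Xi^+)\le n+O(q^2n^{2/3}\Gamma^{1/3})$, with an absolute implied constant.*

*Proof.* Take $N=n$, $K=k+1$, $a=q$ and $s=\lfloor t^{-1}(n/(2000K))^{1/3}\rfloor$. If $s=0$, the bound $2n$ suffices. Otherwise, apply Lemma 3 to the support of a vertex $v$, and keep $qv_x$ of the blocks assigned to each $x$. Then $qv$ is the sum of the indicators of these blocks, minus the indicator of the union of their petals. So the vectors $-\mathbf e_x/q$ and $\mathbf 1_E/q$ serve as generators. There are $n+t\lceil n/s\rceil$ of them. □

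### 3.2. Sparse integer vectors

Let $\mathcal S(N,K,A)$ be the set of vectors in $\mathbb Z^N$ with at most $K$ nonzero entries, each of absolute value at most $A$. One use of Lemma 3 divides the entries of such a vector by $a$ and multiplies its support by $as$. We iterate this step with $s$ only slightly larger than $a$.

**Theorem 3.** *For all $\varepsilon,\eta>0$ there is $\delta>0$ such that, for all positive integers $N,K,A$ with $KA^{2+\eta}\le\delta N$,*
$$\beta(\mathcal S(N,K,A))\le(1+\varepsilon)N.$$

*Proof.* Fix an odd integer $\ell>6/\eta$, and set
$$a=\lceil(2A)^{1/\ell}\rceil,\qquad t=a+12,\qquad c=(\ell+1)a^\ell,$$
$$b=\lceil\log(2c+1)\rceil,\qquad s=\lceil2tb/\varepsilon\rceil,\qquad K'=Ks(as)^{\ell-1}.$$
With constants depending only on $\varepsilon$ and $\eta$, we have $ts=O(A^{2/\ell}\log(2A))$. Therefore
$$K'(ts)^3\le K(ts)^{\ell+3}=O\big(KA^{2+6/\ell}\log^{\ell+3}(2A)\big)=O(KA^{2+\eta}).$$
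For small enough $\delta$, Lemma 3 applies with $K'$ in place of $K$. Fix the partitions that it provides.

Let $u\in\mathcal S(N,K,A)$. We construct integer vectors $u^0,\dots,u^\ell$ with
$$|\operatorname{supp}u^i|\le Ks(as)^i,\qquad 0\le(-1)^{i+1}u^i_x\le a^{\ell-i}\quad\text{for all }x.\tag{4}$$

To obtain $u^0$, subtract $A\mathbf 1_E$ from $u$ for each block $E$ of the first partition that meets $\operatorname{supp}u$. The entries of $u^0$ lie in $[-2A,0]$, and (4) holds.

For $i<\ell$, apply Lemma 3 to $Y=\operatorname{supp}u^i$. Split each nonzero entry $u^i_x$ into $a$ integers $z_E$, one for each block $E$ assigned to $x$, with $0\le(-1)^{i+1}z_E\le a^{\ell-i-1}$. Define
$$u^{i+1}=u^i-\sum_Ez_E\mathbf 1_E=-\sum_{x\in Y}\ \sum_{E\text{ assigned to }x}z_E\,\mathbf 1_{E\setminus\{x\}}.$$
The petals are disjoint and have fewer than $s$ elements each, so (4) holds for $i+1$.

Since $\ell$ is odd, $u^\ell\in\{0,1\}^N$. Each of the $\ell+1$ steps uses a given block at most once, with a coefficient of absolute value at most $a^\ell$. Hence
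$$u=u^\ell+\sum_Ec_E\mathbf 1_E,\qquad c_E\in\mathbb Z,\ |c_E|\le c.$$
Write each $c_E+c$ with $b$ binary digits. This expresses $u$ as the fixed offset $-c\sum_E\mathbf 1_E$ plus a subset sum of the vectors $\mathbf e_x$ and $2^j\mathbf 1_E$, where $0\le j<b$. As $s\le N$, the number of these vectors is
$$N+bt\lceil N/s\rceil\le N+2btN/s\le(1+\varepsilon)N.\qquad\square$$

**Remark 1.** The exponent $2+\eta$ cannot be replaced by any positive $\kappa<2$. Indeed, take $1/2<\alpha<1/\kappa$, $q=\lfloor n^\alpha\rfloor$ and $\Gamma=1+1/q$. Then $q\cdot\operatorname{vert}(\Xi^+)\subseteq\mathcal S(n,2,q)$ and $2q^\kappa=o(n)$. However, Theorem 2 gives $\beta(\Xi^+)\ge(2-1/(2\alpha)-o(1))n$.

### 3.3. Large denominators

After scaling by $q$, Theorem 3 covers denominators up to roughly $\sqrt{n/\Gamma}$. For larger ones, we first shorten the integer coordinates by using more of them.

We need the following transference theorem (Banaszczyk 1993). Let $\Lambda\subset\mathbb R^d$ be a lattice of full rank. If every nonzero vector of its dual lattice has Euclidean norm at least $\lambda$, then $\Lambda$ contains $d$ linearly independent vectors of norm at most $d/\lambda$.

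**Lemma 4.** *Let $0\le\sigma<d$ and $0\le p<q$ be integers, let $f=p/q$, and put $C_d=2d^2(2d)^d$. There are a real $d\times(2d-\sigma)$ matrix $G$ and integer $(2d-\sigma)\times d$ matrices $U,V$ such that*
$$GU=I,\qquad GV=fI,$$
*and all entries of $U$ and $V$ have absolute value at most $C_d\,q^{\sigma/d}$. For $\sigma=0$, this holds for every real $f$, with entries in $\{0,1\}$.*

*Proof.* For $\sigma=0$, take $G=(I\ \ fI)$, $U=\binom I0$ and $V=\binom0I$.

Let $\sigma\ge1$, and put $r=d-\sigma$, $\mu=\lceil q^{1/d}\rceil$ and $B=d^d\mu^\sigma$. For $0\le i<r$, define
$$P_i(z)=\prod_{l\in\{0,\dots,d-1\}\setminus\{i,\dots,i+\sigma\}}(z-l).$$
These polynomials have degree $r-1$. Since $P_i(j)=0$ for $0\le j<i$ and $P_i(i)\ne0$, they form a basis of the polynomials of degree less than $r$.

Let $J$ be the $r\times d$ matrix with entries $J_{ij}=P_i(j)\mu^{j-i}$, where $0\le j<d$. Such an entry vanishes unless $i\le j\le i+\sigma$. Thus $J$ is integral, with entries of absolute value at most $B$. We claim that
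$$w\in\mathbb Z^d\setminus\{0\},\quad Jw\equiv0\pmod q\qquad\Longrightarrow\qquad\|w\|_\infty\ge\frac q{dB}.\tag{5}$$

If $Jw\ne0$, this follows from $q\le\|Jw\|_\infty\le dB\|w\|_\infty$. If $Jw=0$, then $\sum_jP(j)\mu^jw_j=0$ for every polynomial $P$ of degree less than $r$. Taking falling factorials for $P$ shows that $\mu$ is a root of $\sum_jw_jz^j$ of multiplicity at least $r$. So $(z-\mu)^r$ divides this polynomial in $\mathbb Z[z]$, and its lowest nonzero coefficient is a multiple of $\mu^r\ge q/\mu^\sigma\ge q/B$. This proves (5).

The dual of the lattice $\Lambda=J^\top\mathbb Z^r+q\mathbb Z^d$ is $\{w/q:w\in\mathbb Z^d,\ Jw\equiv0\pmod q\}$. By (5) and transference, $\Lambda$ has $d$ independent vectors of norm at most $d^2B$. Let $M$ be the nonsingular matrix with these rows.

The rows of $pM$ also lie in $\Lambda$. We can therefore write
$$pM=HJ+qF,$$
with $H,F$ integral and the entries of $H$ in $\{0,\dots,q-1\}$. The entries of $F$ then have absolute value at most $d^2B+rB\le2d^2B$. The matrices
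$$G=M^{-1}\big(I\ \ H/q\big),\qquad U=\binom M0,\qquad V=\binom FJ$$
satisfy both identities. The bound on their entries follows from $\mu\le2q^{1/d}$. □

## 4. The minimum dimension for budgeted uncertainty sets

We can now answer Question 1.

**Theorem 4.** *For every $\varepsilon>0$ there is $T$ such that, for all $n$ and $1\le\Gamma<n$, the inequality*
$$|\beta(\Xi)-(2-\theta)n|\le\varepsilon n$$
*holds in each of the following cases:*

1. *$n/\Gamma\ge T$ and $\Xi\in\{\Xi^+,\Xi^\pm\}$;*
2. *$q\ge T$ and $\Xi=\Xi^+$.*

*Proof.* Put $Q=n/\Gamma$. In case 1, the lower bound follows from Theorem 2.

For the upper bound, fix an integer $d\ge2$ and let $\sigma=\max\{0,\lfloor\theta d\rfloor-1\}$. Then $2d-\sigma\le(2-\theta)d+2$. If $\sigma>0$, then $q$ is finite, $\sigma/d\le\theta(1-1/d)$ and $q^\theta\le\sqrt Q$. So, for every value of $\sigma$, Lemma 4 provides $G,U,V$ with the entries of $U$ and $V$ bounded in absolute value by $C_dQ^{(1-1/d)/2}$.

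Every vertex of $\Xi$ has the form $v'+fv''$, where $v',v''\in\{-1,0,1\}^n$ have at most $k+1$ nonzero entries in total. Pad both vectors with zeros and cut them into $\lceil n/d\rceil$ pieces $v'_{(g)},v''_{(g)}$ of length $d$. Let $u$ be the concatenation of the vectors $Uv'_{(g)}+Vv''_{(g)}$. Then $u\in\mathcal S(N,K,A)$ with
$$N=(2d-\sigma)\lceil n/d\rceil\ge n,\qquad K=2d(k+1)\le4d\Gamma,\qquad A=\big\lceil2dC_dQ^{(1-1/d)/2}\big\rceil.$$
Applying $G$ to each piece of $u$ and deleting the padding recovers the vertex. Hence $\beta(\Xi)\le\beta(\mathcal S(N,K,A))$.

With constants depending only on $d$,
$$KA^{2+2/d}=O\big(\Gamma Q^{1-1/d^2}\big)=O\big(NQ^{-1/d^2}\big).$$
Once $Q$ is large in terms of $d$, Theorem 3 applies with the parameters $1/d$ and $2/d$, and gives
$$\beta(\Xi)\le(1+1/d)N\le(1+1/d)(2-\theta+2/d)(n+d).$$
Since $n\ge Q$, choosing first $d$ and then $T$ large proves case 1.

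Let $T_0$ be the threshold just obtained. In case 2, we may assume $Q<T_0$, so that $2n/k\le4T_0$. Then $\theta\le\log T_0/(2\log T)$, while Theorem 1 gives
$$2n-n\,\frac{\log(4T_0)}{\log T}\le\beta(\Xi^+)\le2n.$$
It suffices to take $T\ge T_0$ large enough. □

**Corollary 2.** *Consider non-integer budgets $\Gamma=\Gamma(n)\in(1,n)$ as $n\to\infty$. Then $\beta(\Xi^+)=(1+o(1))n$ if and only if $\Gamma=o(n)$ and $q\le(n/\Gamma)^{1/2+o(1)}$.*

*Proof.* As $\sum_{i\le k}\binom ni\ge2^k$, Theorem 1 gives $\beta(\Xi^+)\ge n+k$. So $\Gamma=o(n)$ is necessary. When it holds, Theorem 4 shows that $\beta(\Xi^+)/n\to1$ exactly when $\theta\to1$. □

Table 1 shows that intermediate constants occur.

| Budget $\Gamma$ | $\lim\theta$ | $\lim\beta/n$ |
|---|---|---|
| $\lfloor n/\log n\rfloor+1/2$ | $1$ | $1$ |
| $1+1/n$ | $1/2$ | $3/2$ |
| $\lfloor\sqrt n\rfloor+1/n$ | $1/4$ | $7/4$ |
| $1+2^{-n}$ | $0$ | $2$ |

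TABLE 1. Limits given by Theorem 4, valid for both $\Xi^+$ and $\Xi^\pm$.

## 5. Applications

### 5.1. Size of the separation problem

The model in Theorem 7 of Lefebvre et al. (2024) uses $\Omega$ only through the constraint $\omega\in\Omega\cap\{0,1\}^{n_\Omega}$. For the polytope in the proof of Lemma 1, this constraint reads
$$\omega\in\{0,1\}^{n_\Omega},\qquad\rho(\omega)\in\Xi.$$
Our mappings can therefore be used in that model without a facet description of $\Omega$. For $\Gamma=o(n)$ with a fixed rational fractional part, they asymptotically halve the numbers of binary and linearization variables for $\Xi^+$.

This concerns model size only, and we make no claim about running times. Likewise, our lower bounds concern affine mappings, and not other formulations such as those based on KKT conditions.

### 5.2. General polytopes

A polytope with $M+1$ vertices has $\beta\le M$, since it is an affine image of a simplex; compare Remark 2 of Lefebvre et al. (2024). Denominators can make this bound nearly tight even for a slight perturbation of the unit box, which itself has $\beta=n$.

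**Theorem 5.** *Let $c\ge4$ be an integer and $\tau=2^{cn}$. The polytope*
$$\Xi=\Big\{\xi\in\mathbb R^n_{\ge0}:\ \xi_i+\frac1\tau\sum_{j=1}^n2^{j-1}\xi_j\le1\ \text{ for all }i\in[n]\Big\}$$
*has $2^n$ vertices and satisfies $\beta(\Xi)\ge(1-3/c)(2^n-1)$.*

*Proof.* The projective map $z\mapsto z/(\tau+\sum_j2^{j-1}z_j)$ is a bijection from $[0,1]^n$ onto $\tau^{-1}\Xi$ that preserves segments. So the vertices of $\tau^{-1}\Xi$ are
$$v_S=\mathbf 1_S/d_S,\qquad d_S=\tau+\sum_{j\in S}2^{j-1},\qquad S\subseteq[n].$$
For nonempty $S$, the numbers $d_S$ run through $\tau+1,\dots,\tau+M$, where $M=2^n-1$.

Let $m=\beta(\tau^{-1}\Xi)\le M$. By complementing binary coordinates, we may assume $\omega(v_\emptyset)=0$, so that $\rho$ is linear. The vectors $\omega(v_S)$ span $\mathbb R^m$, since otherwise one coordinate could be eliminated. Choose a basis among them, indexed by $S_1,\dots,S_m$, with determinant $\Delta$. Hadamard's inequality gives $|\Delta|\le m^{m/2}$.

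By Cramer's rule and linearity of $\rho$, every $\Delta v_S$ is an integer combination of $v_{S_1},\dots,v_{S_m}$. Hence the integer
$$D=|\Delta|\prod_{i=1}^md_{S_i}\le\big(2^{n/2}\cdot2\tau\big)^m\le2^{(c+2)nm}$$
is divisible by each of $\tau+1,\dots,\tau+M$. Multiply the partial fraction identity
$$\sum_{j=0}^{M-1}\binom{M-1}j\frac{(-1)^j}{\tau+1+j}=\frac{(M-1)!}{(\tau+1)\cdots(\tau+M)}$$
by $D$. The left side becomes an integer and the right side is positive, so $D\ge\tau^M/(M-1)!\ge2^{(c-1)nM}$. Therefore $m\ge M(c-1)/(c+2)\ge(1-3/c)M$. □

## 6. Conclusions

The least dimension of a 0-1 polytope mapping onto a budgeted uncertainty set depends on both the size and the denominator of the budget. For $1\le\Gamma=o(n)$ it is $(2-\theta+o(1))n$. The ratio to $n$ thus stays at one until $q$ reaches about $\sqrt{n/\Gamma}$, and then rises towards two.

For the one-sided set, the leading constant remains undetermined only when $q\ge2$ is bounded and $\Gamma/n$ tends to a limit in $(0,1/2)$. There, the bounds of Theorem 1 and Corollary 1 do not match. For the two-sided set, we have not determined the constant for budgets proportional to $n$. Finally, the partitions in Lemma 3 are obtained by a probabilistic argument, and an explicit construction attaining Theorem 4 would be of interest.
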